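# Discovering frequent patterns privately in an unbounded universe

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The error of differentially private algorithms for finding the $K$ most frequent itemsets grows with the size of the item universe. This dependence cannot be removed in the worst case. This paper determines the data sets on which it can be removed, and at what price.

We give one $(\epsilon,\delta)$-differentially private algorithm with two guarantees. First, it is instance-optimal in the following sense. On every data set it matches every algorithm that treats item names symmetrically and meets a stricter privacy requirement, even one designed for that data set, up to an additive term that does not involve the size of the universe. Second, its error is bounded in terms of the length $k$ of the longest *ladder* (triangular submatrix) in the data. For fixed $K$ and itemset size, and $\delta\le n^{-2}$, the error on $n$ transactions is $k^{O(\log k)}\log(1/\delta)/(\epsilon n)$. This holds for any number of items, any transaction length and any number of near-ties. We prove that the factor $k^{O(\log k)}$ is optimal up to a factor $\log\log k$ in the exponent. Long ladders are therefore the only obstacle to private mining over an unbounded universe, and their cost is quasi-polynomial but not polynomial.

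## 1. INTRODUCTION

In frequent itemset mining (FIM), each of $n$ individuals contributes a *transaction*, which is a subset of a universe $M$ of $m$ items. The frequency of an itemset is the fraction of transactions that contain it. The top-$K$ problem asks for the $K$ most frequent itemsets of a given size $\ell$.

When transactions are medical or behavioral records, the answer must not expose any one of them. Bhaskar, Laxman, Smith and Thakurta [3] gave differentially private algorithms for this problem with error $O(K(\ell\log m+\log K)/(\epsilon n))$. They closed by asking for techniques that remove the dependence on the universe. The question matters most when items are themselves complex objects, such as strings, subgraphs or rules, so that even $\log m$ can exceed $n$.

Approximate differential privacy reduces the factor $K$ to about $\sqrt K$ [9, 11], but the factor $\log m$ is necessary in the worst case [23]. The known ways around it need few itemsets near the top [8, 11] or short transactions [8, 10]. These conditions are sufficient, but they do not explain what makes a data set hard.

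### 1.1 Contributions

The *column* of an item is the set of transactions that contain it. We show that the difficulty of private FIM is governed by the Hamming geometry of the columns. Below, $N$ is the number of distinct columns and $\kappa=O(\min\{K,\sqrt{K\log(1/\delta)}\})$.

**Optimality on every data set.** Call an algorithm *neutral* if renaming the items merely renames its output. Let $\Gamma=nNK\ell/(\delta\rho)$, where $\rho$ is the allowed failure probability. Suppose that some neutral $(\epsilon/(C\kappa\ell),\Gamma^{-2})$-private algorithm finds $K$ itemsets of frequency at least $f$ in a data set $T$, where $C$ is an absolute constant. Then our algorithm finds $K$ itemsets of frequency at least
$$f-C\kappa\ell\ln\Gamma/(\epsilon n)$$
(Theorem 2). The competitor may know everything about $T$ except the names of the items. For fixed $K$ and $\ell$, the loss in $\epsilon$ is a constant factor. An additive term of order $\ln N/(\epsilon n)$ is unavoidable (Proposition 1).

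**What replaces the size of the universe.** A *ladder of length $k$* consists of transactions $x_1,\dots,x_k$ and items $a_0,\dots,a_k$ such that $x_i$ contains $a_j$ exactly when $i\le j$. The *ladder index* of a data set is the length of its longest ladder. It is at most the length of the longest transaction, and at most the rank of the data matrix over any field. It is also at most $s+1$ if any two transactions share at most $s$ items.

Without being told the ladder index $k$, our algorithm has error
$$k^{O(\log k)}\cdot\frac{\kappa\ell^2\ln(nK\ell/(\delta\rho))}{\epsilon n}$$
(Theorem 4). For $\delta\le n^{-2}$, every private algorithm has error $\Omega(\min\{1,\,k^{\Omega(\log k/\log\log k)}\ln(1/\delta)/(\epsilon n)\})$ on some data set of ladder index at most $k$ (Theorem 6). For families of data sets with natural closure properties this gives a dichotomy: either error $O(\log n/n)$ is achievable, or no nontrivial error is (Corollary 1).

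**Efficiency.** The algorithm examines only items that occur in the data. For fixed $\ell$ it runs in polynomial time.

**Techniques.** We order the items at random and measure how far each column is from the columns of earlier items. This *isolation radius* has sensitivity one, and each cluster of similar items has few members with a large radius. Truncating frequencies by it leaves a small set of candidates.

The cost is that an item may be replaced by another one, joined to it by a path of similar columns. Our main combinatorial results determine how far such a path can travel without creating a ladder (Theorems 3 and 5). Looking at the columns is essential: an algorithm that sees only frequencies can have error $1/2$ where ours has error $O(\log n/n)$ (Corollary 2).

Section 2 collects the tools from differential privacy. Section 3 presents the algorithm and proves its instance optimality. Section 4 treats ladders, and Section 5 other ranking problems. Sections 6 and 7 discuss earlier work and what remains open.

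## 2. DIFFERENTIAL PRIVACY

Two data sets of $n$ transactions over $M$ are *neighbors* if they differ in at most one transaction.

**DEFINITION 1** (Differential privacy [12, 13]). *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-private if $\Pr[\mathcal A(T)\in E]\le e^\epsilon\Pr[\mathcal A(T')\in E]+\delta$ for all neighbors $T,T'$ and all events $E$.*

If $T$ and $T'$ differ in at most $g$ transactions, iterating the definition gives
$$\Pr[\mathcal A(T)\in E]\le e^{g\epsilon}\big(\Pr[\mathcal A(T')\in E]+g\delta\big).\tag{1}$$

The *sensitivity* of a real function is its largest change between neighbors. An order statistic of functions of sensitivity at most $\Delta$ has sensitivity at most $\Delta$. Adding Laplace noise $Lap(\Delta/\epsilon)$ to such a function is $(\epsilon,0)$-private [12].

Throughout, $0<\epsilon\le1$ and $0<\delta,\rho\le1/2$, and $\log$ has base 2. We put
$$\kappa=\min\{4K,\ 6\sqrt{K\ln(2/\delta)}\},\qquad \epsilon_1=\epsilon/\kappa,\qquad \delta_1=\delta/(8K).$$

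**Composition** [13, Theorems 3.16 and 3.20]. An adaptive composition of $\nu$ algorithms, each $(\epsilon_1,\delta_1)$-private, is $(\nu\epsilon_1,\nu\delta_1)$-private. For every $\delta'>0$ it is also $\big(\sqrt{2\nu\ln(1/\delta')}\,\epsilon_1+\nu\epsilon_1(e^{\epsilon_1}-1),\ \nu\delta_1+\delta'\big)$-private. Taking $\delta'=\delta/2$, we see that it is $(\epsilon,\delta)$-private whenever $\nu\le4K$.

**AboveThreshold** [13, Theorem 3.23]. Given $\nu$ queries of sensitivity at most 2, draw a threshold from $Lap(4/\epsilon_1)$ and add independent $Lap(8/\epsilon_1)$ noise to each query. Return the first query, if any, whose noisy value reaches the threshold. This is $(\epsilon_1,0)$-private. Except with probability $(\nu+1)e^{-\epsilon_1\alpha/16}$, all the noise has magnitude at most $\alpha/2$. In that case no query of value at least $\alpha$ is passed over, and the returned query has value at least $-\alpha$.

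## 3. A PRIVATE FIM ALGORITHM

All itemsets have size $\ell$, and we assume $\binom m\ell\ge K$. Write $T_a\subseteq\{1,\dots,n\}$ for the column of item $a$. The *count* of an itemset is $c(I)=|\bigcap_{a\in I}T_a|$, and its frequency is $c(I)/n$. Let $c_K=nf_K$ be the $K$-th largest count. We use the utility criterion of [3].

**DEFINITION 2** (Usefulness [3]). *An algorithm that reports $K$ distinct itemsets with estimated frequencies is $(\rho,\gamma,\eta)$-useful on $T$ if, with probability at least $1-\rho$:*

1. *(Soundness) all reported itemsets have frequency at least $f_K-\gamma$;*
2. *(Completeness) all itemsets of frequency above $f_K+\gamma$ are reported;*
3. *(Accuracy) all estimates are correct to within $\eta$.*

Soundness is the hard requirement, because the number of itemsets just below $f_K$ is unbounded.

The distance between two items is $d(a,b)=|T_a\triangle T_b|$. Let $\mathrm{Ball}(a,r)$ be the set of items at distance at most $r$ from $a$. A *class* is a maximal set of items with the same column, so there are $N$ classes.

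### 3.1 Isolation Radius-based Algorithm

**DEFINITION 3** (Isolation radius). *Fix an order $\prec$ on $M$ and an integer $B\ge1$. Then $\mathrm{rad}_B(a)$ is the $B$-th smallest of the distances $d(a,b)$ with $b\prec a$, counted with multiplicity. It is $\infty$ if $a$ has fewer than $B$ predecessors.*

Thus $\mathrm{rad}_B(a)>r$ exactly when $a$ is among the first $B$ items of $\mathrm{Ball}(a,r)$.

For integers $\theta\ge0$ and $j\ge1$, define
$$R_j=4^{j\ell},\qquad L_j=\Big\lceil\frac{16}{\epsilon_1}\Big(j\ell+\ln\frac{32K^2n^2}{\delta\rho}\Big)\Big\rceil,$$
$$q_{\theta,j}(I)=\min\Big\{c(I)-\theta,\ \min_{a\in I}\mathrm{rad}_{2^j}(a)\Big\}.$$
Let $\tau_{\theta,j}$ be the $(R_j+1)$-th largest value of $q_{\theta,j}$ if that value exists and is positive, and let it be $0$ otherwise. Put
$$\hat q_{\theta,j}(I)=\max\{0,\ q_{\theta,j}(I)-\tau_{\theta,j}\},\qquad G_{\theta,j}=(K\text{-th largest value of }\hat q_{\theta,j})-2L_j.$$

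The algorithm uses a subroutine **Sample**$(\hat q,R)$, a variant of the sparse exponential mechanisms in [11, 14, 20]. It takes a nonnegative score $\hat q$ that, on every data set, is positive for at most $R$ itemsets. It gives itemset $I$ the weight $e^{\epsilon_1\hat q(I)/4}-1$, and gives a blank symbol $\bot$ the weight $R/\delta_1$. In each of $K$ rounds it draws either $\bot$ or an itemset not yet drawn, with probability proportional to weight.

**Algorithm 1** Isolation radius-based FIM

**Input:** data set $T$ and parameters $\epsilon,\delta,\rho,K,\ell$.

1. **Ordering:** Draw a uniformly random order $\prec$ on $M$.
2. **Clear winners:** Run Sample with the score $\max\{0,c(I)-c_K\}$ and $R=K$.
3. **Search:** Run AboveThreshold on the queries $G_{\theta,j}$ with $0\le\theta<n$ and $1\le j\le n$, in order of decreasing $\theta$.
4. **Sampling:** If a pair $(\theta,j)$ was returned, run Sample$(\hat q_{\theta,j},R_j)$.
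5. **Perturbation:** List the itemsets from Step 2, then new ones from Step 4, then new ones from a list fixed in advance, stopping at $K$. Add $Lap(1/(\epsilon_1n))$ noise to their frequencies.
6. **return** the $K$ itemsets and their noisy frequencies.

#### 3.1.1 Implementation details and runtime analysis

Only positive values of $q_{\theta,j}$ matter. At threshold $\theta$ we therefore need only the itemsets of count above $\theta$, which any non-private miner supplies. Step 2 needs only the non-private top $K$.

Suppose that $a\in I$ and that $b$ occurs in no transaction. Then $d(a,b)\ge c(I)\ge c(I)-\theta$, so ignoring $b$ does not change $q_{\theta,j}(I)$. Hence the order and the distances are needed only for items that occur in $T$.

Let $K'$ be the number of itemsets above the last threshold tested. Apart from the calls to the miner, the algorithm uses a number of arithmetic operations polynomial in $K$, $K'$, $\ell$ and the size of $T$. For fixed $\ell$, both $K'$ and the cost of mining are polynomial in the size of $T$.

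#### 3.1.2 Privacy Analysis

**LEMMA 1.** *If $\hat q$ has sensitivity at most 2, then each round of Sample$(\hat q,R)$ is $(\epsilon_1,\delta_1)$-private.*

PROOF. Fix the earlier draws. Let $w,w'$ be the weights on two neighbors, let $Z,Z'$ be their totals, and put $\mu=e^{\epsilon_1/2}\le2$. Every itemset satisfies $w(I)\le\mu w'(I)+(\mu-1)$, and at most $R$ itemsets have $w(I)>0$. So every set $E$ of outcomes satisfies
$$w(E)\le\mu w'(E)+(\mu-1)R.$$
If $\bot\in E$, the last term can be dropped, because $w(\bot)=w'(\bot)\ge R$. Thus $Z\le\mu Z'$, and by symmetry $Z'\le\mu Z$. Since $Z\ge R/\delta_1$, we obtain $w(E)/Z\le\mu^2w'(E)/Z'+\delta_1$. □

**THEOREM 1.** *Algorithm 1 is $(\epsilon,\delta)$-private.*

PROOF. The order is independent of the data, so fix it. Counts and distances have sensitivity at most 1. Hence so do $c_K$, the finite isolation radii, $q_{\theta,j}$ and $\tau_{\theta,j}$. Whether a radius is infinite depends only on the order.

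It follows that the queries $G_{\theta,j}$ and both scores passed to Sample have sensitivity at most 2. By construction, these scores are positive on at most $K$ and $R_j$ itemsets respectively. The algorithm is thus a composition of at most $3K+1\le4K$ steps, each $(\epsilon_1,\delta_1)$-private. □

#### 3.1.3 Utility Analysis

Suppose that in some round of Sample an undrawn itemset has score at least
$$H=\frac4{\epsilon_1}\ln\frac{32K^2R}{\delta\rho}.$$
The total weight is then at least $e^{\epsilon_1H/4}$, so $\bot$ is drawn with probability at most $\rho/(4K)$. We have $H\le L_1$ in Step 2 and $H\le L_j$ in Step 4.

**LEMMA 2.** *On every data set, with probability at least $1-\rho/2$, completeness holds with $\gamma=L_1/n$ and accuracy holds with $\eta=\kappa\ln(4K/\rho)/(\epsilon n)$.*

PROOF. Except with probability $\rho/4$, Step 2 never draws $\bot$ while an itemset of count at least $c_K+L_1$ is undrawn. If such an itemset were missed, Step 2 would therefore draw $K$ itemsets of count above $c_K$, which is impossible. Accuracy fails with probability at most $Ke^{-\epsilon_1n\eta}=\rho/4$. □

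**LEMMA 3.** *Fix the order, an integer $c$ and an integer $j\ge1$, and let $B=2^j$. Suppose that:*

*(i) every set of items with pairwise distances above $L_j$ has size at most $B$ (this holds if $N\le B$);*

*(ii) there are $K$ distinct itemsets of count at least $c$, all of whose items have $\mathrm{rad}_B>4L_j$.*

*Then with probability at least $1-\rho/2$, all reported itemsets have count at least $c-4L_j$.*

PROOF. We may assume that $\theta^*=c-4L_j$ is positive. Then $j\le L_j\le n$, so $G_{\theta^*,j}$ is one of the queries.

Consider the items with $\mathrm{rad}_B>L_j$. Each has fewer than $B$ predecessors within distance $L_j$. Coloring them greedily in the order $\prec$, we can use $B$ colors so that items of the same color are more than $L_j$ apart. By (i) there are at most $B^2$ such items. So at most $B^{2\ell}=R_j$ itemsets have $q_{\theta^*,j}>L_j$, and $\tau_{\theta^*,j}\le L_j$. The itemsets in (ii) then have $\hat q_{\theta^*,j}\ge3L_j$, which gives $G_{\theta^*,j}\ge L_j\ge L_1$.

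Apply the guarantee of AboveThreshold with $\alpha=L_1$ and $\nu=n^2$. Except with probability $\rho/4$, Step 3 returns a pair $(\theta,j')$ with $\theta\ge\theta^*$ and $G_{\theta,j'}\ge-L_1$. At least $K$ itemsets then have $\hat q_{\theta,j'}\ge L_{j'}$. So, except with probability $\rho/4$, Step 4 never draws $\bot$.

In that case Step 4 returns $K$ itemsets of positive score, and their counts exceed $\theta^*$. The fixed list is not used. The itemsets from Step 2 have counts above $c_K\ge c$. □

Two special cases give bounds of the kind known before. If $2^j\ge m$, every radius is infinite and the error is logarithmic in $m$. If transactions have length at most $\omega$, take $2^j>n\omega$. Then either $c_K\le4L_j$, or the balls of radius $4L_j$ around the items of the top itemsets contain only items that occur in $T$. In both cases the error is logarithmic in $n\omega$, as in [8].

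### 3.2 Optimality on every data set

An algorithm $\mathcal A$ is *neutral* if $\mathcal A(\pi T)$ and $\pi\mathcal A(T)$ have the same distribution for every $T$ and every permutation $\pi$ of $M$. Any algorithm becomes neutral, with no loss of privacy, if we rename the items at random before running it and undo the renaming afterwards. We say that an output *uses* an item if one of its $K$ itemsets contains that item.

The next lemma abstracts the tracing argument of Boneh and Shaw [4].

**LEMMA 4.** *Let $\mathcal A$ be neutral and $(\epsilon_0,\delta_0)$-private. Let $T,T'$ differ in at most $g$ transactions, and let $F\subseteq M$ contain at most a $\phi$ fraction of each class of $T'$. Then $\mathcal A(T)$ uses an item of $F$ with probability at most $e^{g\epsilon_0}(K\ell\phi+g\delta_0)$.*

PROOF. Exchanging two items of one class leaves $T'$ unchanged, so $\mathcal A(T')$ uses them with equal probability. It uses at most $K\ell$ items in all, and hence at most $K\ell\phi$ items of $F$ in expectation. Apply (1). □

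**THEOREM 2.** *There is an absolute constant $C$ with the following property. Let $T$ be any data set, let $N$ be its number of classes, and let $\Gamma=nNK\ell/(\delta\rho)$. Suppose that some neutral $(\epsilon/(C\kappa\ell),\Gamma^{-2})$-private algorithm, run on $T$, reports $K$ itemsets of frequency at least $f$ with probability at least $1/2$. Then with probability at least $1-\rho$, all itemsets reported by Algorithm 1 have frequency at least*
$$f-\frac{C\kappa\ell\ln\Gamma}{\epsilon n}.$$

PROOF. Let $j=\lceil4\log\Gamma\rceil$, $B=2^j$ and $r=4L_j$. Choose $C$ so that $r\le C\kappa\ell\ln\Gamma/\epsilon$. Then $\epsilon_0=\epsilon/(C\kappa\ell)$ satisfies $e^{r\epsilon_0}\le\Gamma$.

All items of a class $F$ have the same ball of radius $r$, which we denote by $V_F$. Call $F$ *visible* if $|V_F|\le\Gamma^3|F|$.

We first show that the competitor rarely uses other classes. If $F$ is not visible, then $V_F$ contains a class $F'\ne F$ with $|F'|>\Gamma^3|F|/N$. Form $T'$ by giving every item of $F$ the column of $F'$. This changes at most $\min\{r,n\}$ transactions. By Lemma 4, the competitor uses an item of $F$ with probability at most $\Gamma(K\ell N\Gamma^{-3}+n\Gamma^{-2})$. Since $\Gamma\ge4nNK\ell$, the sum over all such classes is at most
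$$K\ell N^2/\Gamma^2+nN/\Gamma\le1/16+1/4<1/2.$$
Hence there exist $K$ distinct itemsets of frequency at least $f$ that use only items of visible classes. Fix them. Let $k_F$ be the number of items of $F$ that they use, so that $\sum_Fk_F\le K\ell$.

Now draw the order, and replace the used items of each class $F$ bijectively by its first $k_F$ items. The itemsets remain distinct and keep their counts. For $k_F\ge1$, the expected position of the $k_F$-th item of $F$ within $V_F$ is
$$k_F\frac{|V_F|+1}{|F|+1}\le k_F\Gamma^3.$$
By Markov's inequality, all these positions are at most $B$, except with probability $K\ell\Gamma^3/B\le K\ell/\Gamma\le\rho/2$. In that case all the new items have $\mathrm{rad}_B>r$. Since $N\le B$, Lemma 3 applies with $c=\lceil fn\rceil$. □

No single algorithm can avoid the additive term. The hard data sets are the standard ones for private selection.

**PROPOSITION 1.** *Let $K=\ell=1$, let $\epsilon$ be sufficiently small, let $\delta\le\epsilon$, and let $m$ be sufficiently large in terms of $\epsilon$. For some $n=\Theta(\epsilon^{-2}\ln m)$, every $(\epsilon,\delta)$-private algorithm has a data set with $N=m$ on which its expected error is $\Omega(\ln N/(\epsilon n))$. On the same data set, some neutral $(O(\epsilon^2),0)$-private algorithm finds a most frequent item with probability at least $1/2$.*

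PROOF. Let the entries of $T$ be independent fair bits. By the standard lower bound on binomial tails, $\mathbb E\,c_1\ge n/2+b\sqrt{n\ln m}$ for an absolute constant $b>0$, provided that $n\ge\ln m$. Take $n=\lfloor(b/(4\epsilon))^2\ln m\rfloor$.

Replace one transaction by an independent copy and apply Definition 1. This shows that the transaction contains the reported item with probability at most $e^\epsilon/2+\delta\le1/2+2\epsilon$. The expected loss in count is therefore at least $b\sqrt{n\ln m}-2\epsilon n=\Omega(\ln m/\epsilon)$.

By Hoeffding's inequality, all pairwise distances are at least $n/4$, except with probability $m^2e^{-n/8}\le1/m$. The exception contributes at most $n/m$ to the expected loss. So some data set with all distances at least $n/4$ has expected loss $\Omega(\ln m/\epsilon)$.

Let $S$ be a largest column of that data set. With $S$ fixed, the exponential mechanism [20] picks $a$ with probability proportional to $e^{-\epsilon_0|T_a\triangle S|/2}$. It is neutral and $(\epsilon_0,0)$-private. For $\epsilon_0=16\ln m/n=O(\epsilon^2)$, it errs with probability at most $1/m$. □

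## 4. LADDERS

In this section a column is any subset of a finite set of *rows*. A *$k$-ladder in $Y$* consists of rows $x_1,\dots,x_k\in Y$ and columns $S_0,\dots,S_k$ such that $x_i\in S_j$ exactly when $i\le j$. Complementing all columns preserves ladders, with both orders reversed.

A shattered set of $k$ rows supports a $k$-ladder, so the VC dimension is at most the ladder index. We use two facts about a family of VC dimension at most $v$ on $D$ rows. It has at most $(D+1)^v$ members [22]. For $1\le r\le D$, a subfamily with pairwise distances at least $r$ has at most $e(v+1)(2eD/r)^v$ members [16].

**DEFINITION 4** (Paths). *For an integer $r\ge1$, an $r$-path is a finite sequence of columns in which consecutive columns are at distance at most $r$. A segment is a contiguous part of a path. A path sweeps a set $Y$ of rows if one of its columns is disjoint from $Y$ and another contains $Y$.*

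A path that sweeps $Y$ sweeps every subset of $Y$. Let $\Phi(k)$ be the least integer such that, for all $r$, every $r$-path sweeping a set $Y$ with $|Y|\ge\Phi(k)r$ has a $k$-ladder in $Y$. The function $\Phi$ is nondecreasing, and $\Phi(1)=1$.

### 4.1 Paths that travel far contain ladders

We bound $\Phi(2k)$ in terms of $\Phi(k)$. Fix $k$ and $r$, assume that $\Phi(k)$ is finite, and put
$$u=\Phi(k)\,r,\qquad p=10k^2,\qquad s=6p^3u.$$

Say that a $k$-ladder $\Lambda$ *fits below* a $k$-ladder $\Lambda'$ if no column of $\Lambda$ contains a row of $\Lambda'$, and every column of $\Lambda'$ contains all rows of $\Lambda$. In that case the rows of $\Lambda$ followed by those of $\Lambda'$, with the columns $S_0,\dots,S_k,S'_1,\dots,S'_k$, form a $2k$-ladder.

**LEMMA 5.** *Let $r$-paths $P_1,P_2$ sweep sets $Y_1,Y_2$ respectively, each of size at least $2u$. Suppose that each column of $P_1$ contains at most $|Y_2|/p$ rows of $Y_2$, and each column of $P_2$ omits at most $|Y_1|/p$ rows of $Y_1$. Then the two paths together have a $2k$-ladder in $Y_1\cup Y_2$.*

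PROOF. For $i=1,2$, take a maximal family of row-disjoint $k$-ladders of $P_i$ in $Y_i$. It leaves fewer than $u$ rows uncovered, so it has at least $|Y_i|/(2k)$ members.

Any column of $P_1$ meets the row sets of at most a $2k/p$ fraction of the second family. Any column of $P_2$ omits a row from at most a $2k/p$ fraction of the first family. Draw one ladder from each family, independently and uniformly. The first fails to fit below the second with probability at most $2(k+1)\cdot2k/p<1$. □

The next lemma shows that in the absence of a $2k$-ladder, both ends of a path move mostly within a small set of rows.

**LEMMA 6.** *Let $P$ be an $r$-path of subsets of $Y$ that starts at $\emptyset$, ends at $Y$, and has no $2k$-ladder. For every $W\subseteq Y$ with $|W|\ge s$, there are sets $X\subseteq A\subseteq W$ and segments $P^-,P^+$ of $P$ such that:*

1. *$|X|=6p^2u$ and $|A|\le49k^3s$;*
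2. *both $P^-$ and $P^+$ sweep $X$;*
3. *each column of $P^-$ contains fewer than $u$ rows of $W\setminus A$, and each column of $P^+$ omits fewer than $u$ rows of $W\setminus A$.*

PROOF. Let $P^-$ be the prefix that ends at the first column containing at least $s$ rows of $W$. Let $P^+$ be the suffix that starts at the last column omitting at least $s$ rows of $W$. Since $r\le s$, each column of $P^-$ contains at most $2s$ rows of $W$.

*Finding $X$.* The two segments sweep sets $Y_1,Y_2\subseteq W$ of size $s$. By Lemma 5, either a column of $P^-$ contains more than $s/p$ rows of $Y_2$, or a column of $P^+$ omits more than $s/p$ rows of $Y_1$. As $P^-$ starts at $\emptyset$ and $P^+$ ends at $Y$, in either case those rows are swept by both segments. Let $X$ consist of $s/p=6p^2u$ of them.

*Finding $A$.* Take a maximal family of row-disjoint $k$-ladders of $P^-$ in $W$, and let $z$ be its size. We claim that $z\le24k^2s$. Suppose not.

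The *shadow* of a ladder in the family is the set of rows of $W$ that lie in at least one of its columns. It has size at most $2s(k+1)\le4ks$. Call a row *popular* if it lies in more than $z/(2k)$ shadows. There are at most $8k^2s$ popular rows. Discard the ladders that have a popular row, of which there are at most $8k^2s$. Let $Z$ be the set of rows of the remaining ladders. Then $|Z|\ge16k^2s\ge u$.

Consider the suffix of $P$ that starts at the last column omitting at least $u$ rows of $Z$. It sweeps those rows, so it has a $k$-ladder $\Lambda'$ in $Z$. Each column of this suffix omits at most $u+r\le2u$ rows of $Z$. The columns of $\Lambda'$ therefore omit rows of at most $2u(k+1)\le4k^2s$ remaining ladders. The $k$ rows of $\Lambda'$ are not popular, so they meet at most $z/2$ shadows. Since $z>8k^2s+4k^2s+z/2$, some ladder of the family fits below $\Lambda'$. This contradiction proves the claim.

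Let $A^-$ be the set of rows covered by the family, so that $|A^-|\le24k^3s$. If a column of $P^-$ contained $u$ rows of $W\setminus A^-$, then $P^-$ would sweep them, and the family would not be maximal.

Complementing all columns and reversing $P$ gives a corresponding set $A^+$ for $P^+$. Take $A=X\cup A^-\cup A^+$. □

Removing such sets one after another produces a sequence of blocks of rows. We now show that each block must move at least twice whenever the next block moves once.

**LEMMA 7.** *Let $P$ be as in Lemma 6. If $|Y|\ge49k^3sh$ for an integer $h\ge1$, then $P$ has at least $2^{h-1}$ steps.*

PROOF. Let $W_1=Y$. For $i=1,\dots,h$, apply Lemma 6 to $W_i$ to obtain $X_i,A_i,P_i^-,P_i^+$, and put $W_{i+1}=W_i\setminus A_i$. Then $X_{i+1}\subseteq W_i\setminus A_i$ for $i<h$.

Call a segment *$i$-active* if it sweeps a set of $pu$ rows of $X_i$. The whole path is $h$-active. It suffices to show that every $(i+1)$-active segment $Q$ contains two $i$-active segments with no step in common.

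Let $Q$ sweep $Y'\subseteq X_{i+1}$, where $|Y'|=pu$, and let $S$ be the first column of $Q$. Choose $Y''\subseteq X_i$ of size $3p^2u$ that is either contained in $S$ or disjoint from $S$.

- Suppose that $Y''\subseteq S$. The segment $P_i^-$ sweeps $Y''$, and its columns contain fewer than $u=|Y'|/p$ rows of $Y'$. By Lemma 5 with $(P_1,P_2)=(P_i^-,Q)$, some column of $Q$ omits more than $3pu$ rows of $Y''$.
- Suppose that $Y''\cap S=\emptyset$. The segment $P_i^+$ sweeps $Y''$, and its columns omit fewer than $|Y'|/p$ rows of $Y'$. By Lemma 5 with $(P_1,P_2)=(Q,P_i^+)$, some column of $Q$ contains more than $3pu$ rows of $Y''$.

As $S'$ runs along $Q$, the quantity $|(S'\triangle S)\cap Y''|$ thus starts at $0$ and at some point exceeds $3pu$. It changes by at most $r\le pu$ in each step. Cut $Q$ at the first column where it reaches $pu$, and include that column in both pieces. There the quantity is at most $2pu$, so it rises by at least $pu$ within each piece. Since $S$ is constant on $Y''$, each piece sweeps $pu$ rows of $Y''$. □

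**THEOREM 3.** *For $k\ge2$, we have $\Phi(k)\le k^{O(\log k)}$.*

PROOF. Suppose that an $r$-path sweeps a set $Y$ of size $D=49k^3sh$ and has no $2k$-ladder in $Y$. Intersect its columns with $Y$, and let $P$ be a shortest $r$-path from $\emptyset$ to $Y$ through the resulting columns.

By Lemma 7, $P$ has at least $2^{h-1}$ steps. By minimality, nonconsecutive columns of $P$ are more than $r$ apart. The columns of $P$ form a family of VC dimension less than $2k$. Applying the packing bound [16] to every second column gives
$$2^{h-2}\le2ek\,(2eD/r)^{2k},\qquad\text{where } D/r=294000\,k^9\,\Phi(k)\,h.$$
This is false for $h=\lceil C_1k\log(2k\Phi(k))\rceil$, if $C_1$ is a large enough absolute constant. Hence
$$\Phi(2k)\le O\big(k^{10}\,\Phi(k)\log(2k\Phi(k))\big).$$
So $\varphi_i=\log\Phi(2^i)$ satisfies $\varphi_0=0$ and $\varphi_{i+1}\le\varphi_i+10i+\log(i+1+\varphi_i)+O(1)$. By induction, $\varphi_i=O(i^2)$. Monotonicity of $\Phi$ handles the other values of $k$. □

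### 4.2 Utility guarantee

**THEOREM 4.** *Let $k\ge2$. On every data set of ladder index at most $k$, Algorithm 1 is $(\rho,\gamma,\eta)$-useful with*
$$\gamma=k^{O(\log k)}\cdot\frac{\kappa\ell^2}{\epsilon n}\ln\frac{nK\ell}{\delta\rho},\qquad\eta=\frac{\kappa}{\epsilon n}\ln\frac{4K}{\rho}.$$

PROOF. Fix any order. Let $j=\lceil k\log(n+1)+\log(K\ell)\rceil$, $B=2^j$ and $r=4L_j$. Then $B\ge K\ell$, and $B\ge N$ by [22].

Join two items by an edge if their distance is at most $r$. Fix $K$ most frequent itemsets. In each connected component, replace the items that they use bijectively by the same number of earliest items of that component. Each new item is among the first $K\ell$ items of its component, and its ball of radius $r$ lies inside that component. So it has $\mathrm{rad}_B>r$. The replacement is injective, so we obtain $K$ distinct itemsets of size $\ell$.

If $a$ is replaced by $a'$, then an $r$-path of columns of $T$ joins $T_{a'}$ to $T_a$. This path sweeps $T_a\setminus T_{a'}$, so $|T_a\setminus T_{a'}|<\Phi(k+1)r$. The new itemsets therefore have counts at least $c_K-\ell\Phi(k+1)r$.

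By Lemma 3, soundness holds with $\gamma=(\ell\Phi(k+1)+1)r/n$, except with probability $\rho/2$. Theorem 3 and the definition of $L_j$ give the stated bound on $\gamma$. Lemma 2 gives completeness and accuracy. □

### 4.3 Paths that travel far with short ladders

A path that adds $D$ rows one at a time is itself a $D$-ladder. We can do much better by continually disturbing the rows that have already been added.

**THEOREM 5.** *For all sufficiently large $k$, there is a $1$-path of ladder index at most $k$ from $\emptyset$ to a set of $D_k=k^{\Omega(\log k/\log\log k)}$ rows.*

PROOF. Define the *height* of a family of columns to be its ladder index plus one. Equivalently, it is the largest number of members whose traces on some set of rows are distinct and nested. Height is subadditive under unions of families. It does not increase when we delete rows, add constant rows or complement all columns.

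Fix integers $J\ge h\ge3$. For $0\le i\le J$ we build a $1$-path $P_i$ from $\emptyset$ to the full set on $2^i$ rows. Let $z_i$ be its number of columns, counted with repetition, and let $H_i$ be its height. For $i\le h$ we add one row at a time, so that $z_i=H_i=2^i+1$.

*Random sets.* Let $h\le i<J$. Put $z=z_i>2^i$ and $w=2^h\lceil2\log z\rceil$. Let $X,Y$ be disjoint sets of $2^i$ rows each. Choose independent uniformly random sets $E_1,\dots,E_{z-1}\subseteq X$ of size $2^{i-h}$, and put $E_0=E_z=\emptyset$. With positive probability both of the following hold.

(a) No $w$ rows of $X$ are contained in $E_{t-1}\cup E_t$ for $2i$ different values of $t$.

(b) No $w$ rows of $X$ are avoided by $w$ of the sets $E_1,\dots,E_{z-1}$.

For (a), a fixed set of $w$ rows lies in $E_{t-1}\cup E_t$ with probability at most $(2\cdot2^{-h})^w$. Among $2i$ values of $t$ there are $i$ of the same parity, and for these the events are independent. So (a) fails with probability at most $z^i2^{iw}2^{(1-h)iw}\le(z2^{-w})^i<1/2$. Property (b) fails with probability at most $z^w2^{iw}\exp(-2^{-h}w^2)\le(z^2e^{-2\log z})^w<1/2$. Fix sets that satisfy both.

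*The path.* Let $U_1=\emptyset,\dots,U_z=Y$ be a copy of $P_i$ on $Y$. The path $P_{i+1}$ first follows a copy of $P_i$ from $\emptyset$ to $X$. It then goes through *epochs* $t=1,\dots,z$.

The columns of epoch $t$ have the form $(X\setminus V)\cup U_t$. The set $V$ moves from $E_{t-1}$ to $E_{t-1}\cup E_t$, and then to $E_t$. Each of these two moves changes at most $2^{i-h}$ rows. It follows a restriction of $P_{i-h}$, forwards or backwards, on those rows, and keeps all other rows fixed.

This is a $1$-path from $\emptyset$ to $X\cup Y$, and
$$z_{i+1}\le z_i+2z_iz_{i-h}\le3z_iz_{i-h}.\tag{2}$$
Throughout epoch $t$, the set $V$ lies in $E_{t-1}\cup E_t$ and contains at least one of $E_{t-1},E_t$.

*Its height.* Take sets $V$ whose traces on some set of rows are distinct and nested. All but the $w$ smallest have $w$ rows in common, so by (a) they come from fewer than $2i$ epochs. The sets of one epoch have height at most $2H_{i-h}$. Hence the family of all sets $V$ has height at most $w+4iH_{i-h}$.

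Now take a ladder of $P_{i+1}$, with rows $X_0\subseteq X$ and $Y_0\subseteq Y$. Looking separately at the traces on $X$ and on $Y$ gives
$$|X_0|+1\le H_i+w+4iH_{i-h},\qquad|Y_0|+1\le H_i.$$

We claim that $|X_0|<2w$ or $|Y_0|<8w$. Otherwise, choose $8w$ columns of the ladder with distinct nonempty traces on $Y_0$. They come from distinct epochs, and their sets $V$ have nested traces on $X_0$. Sort these traces by inclusion, and consider the one in position $4w$.

- If it contains $w$ rows of $X_0$, then $4w\ge2i$ of the sets $V$ contain these rows. This contradicts (a).
- Otherwise it omits $w$ rows of $X_0$, and $4w$ of the sets $V$ avoid these rows. Each $E_t$ serves at most two epochs, so at least $2w-2\ge w$ of the sets $E_1,\dots,E_{z-1}$ avoid them. This contradicts (b).

The claim follows. Since $w\le3\cdot2^h\log z_i$, it gives
$$H_{i+1}\le H_i+4iH_{i-h}+9w\le H_i+4JH_{i-h}+27\cdot2^h\log z_i.\tag{3}$$

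*Solving the recurrences.* Let $\beta=(8Jh)^{1/h}$. Then $\beta-1\ge1/h$ and $\beta^{-h}\le(\beta-1)/(8J)$.

By (2), the numbers $y_i=\log(3z_i)$ satisfy $y_{i+1}\le y_i+y_{i-h}$. Also $y_i\le2h$ for $i\le h$. So $y_i\le2h\beta^i$ by induction.

Let $A=108h^22^h$. Then $H_i\le A\beta^i$ by induction, because each of the last two terms of (3) is at most $A\beta^i(\beta-1)/2$. Therefore
$$\log H_J\le h+(J/h)\log(8Jh)+O(\log h).$$
For $h=\lceil\sqrt{J\log J}\rceil$ this is $O(\sqrt{J\log J})$. So $H_J\le k$ for some $J=\Omega(\log^2k/\log\log k)$, and we take $D_k=2^J$. □

### 4.4 Lower bound

A path becomes a hard data set when each column is made much rarer than the one before it.

**LEMMA 8.** *Let $P$ be a $1$-path from $\emptyset$ to the full set on $D$ rows. Let $g\ge1$ be an integer with $Dg\le n$ and $e^{\epsilon g}\le1/(4n\delta)$. Then there is a data set $T$ of $n$ transactions, with $c_K=Dg$ and ladder index at most that of $P$, that has the following property. For every $(\epsilon,\delta)$-private algorithm there is a renaming of $T$ on which, with probability at least $1/2$, all reported itemsets have frequency $0$.*

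PROOF. After removing loops, we may assume that $P$ consists of distinct columns $S_0=\emptyset,\dots,S_z$. Let $W=\lceil K\ell/\delta\rceil$. Create a class $F_t$ of $(K+\ell)W^{z-t}$ items with column $S_t$. Replace each row by $g$ identical transactions, and pad with empty transactions. These operations do not increase the ladder index. The class $F_z$ supplies $K$ itemsets of count $Dg$.

By random renaming and averaging, it suffices to treat a neutral algorithm run on $T$. For a row $x$, let $F^x$ be the union of the classes $F_t$ with $S_t\triangle S_{t-1}=\{x\}$. Empty the $g$ copies of $x$. Each such $F_t$ then merges with $F_{t-1}$ and with no other class. Moreover $F_{t-1}$ is not part of $F^x$, since the columns are distinct.

So $F^x$ contains at most a $1/W$ fraction of each class of the new data set. By Lemma 4 and a union bound over $x$, the algorithm uses an item outside $F_0$ with probability at most
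$$De^{\epsilon g}(K\ell/W+g\delta)\le\frac{D\delta+Dg\delta}{4n\delta}\le\frac12.$$
Items of $F_0$ occur in no transaction. □

**THEOREM 6.** *Let $k$ be sufficiently large, let $\delta\le1/(12n)$ and let $\rho<1/2$. For all $K$ and $\ell$ there is a universe over which the following holds. If an $(\epsilon,\delta)$-private algorithm is $(\rho,\gamma,\eta)$-useful on all data sets of $n$ transactions with ladder index at most $k$, then*
$$\gamma\ge\frac12\min\Big\{1,\ k^{\Omega(\log k/\log\log k)}\cdot\frac{\ln(1/(4n\delta))}{\epsilon n}\Big\}.$$

PROOF. Restrict the path of Theorem 5 to $D=\min\{D_k,n\}$ rows. Apply Lemma 8 with $g=\min\{\lfloor n/D\rfloor,\lfloor\epsilon^{-1}\ln(1/(4n\delta))\rfloor\}$, which is at least 1. Soundness forces $\gamma\ge Dg/n$. □

For fixed $K,\ell,\rho$, with $n\ge12$ and $\delta\le n^{-2}$, Theorems 4 and 6 have the same dependence on $n$, $\epsilon$ and $\delta$.

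**COROLLARY 1.** *Fix $K,\ell,\epsilon$ and $\rho<1/2$, and let $\delta=n^{-2}$. Consider a family of data sets closed under deleting transactions and under deleting, duplicating and renaming items. If its ladder index is bounded, then Algorithm 1 is useful on the family with $\gamma=O(\log n/n)$. Otherwise, for every $n\ge12$, no $(\epsilon,\delta)$-private algorithm is useful with $\gamma<1$ on all its members with $n$ transactions.*

PROOF. The first case is Theorem 4. In the second case the family contains an $n$-ladder. Hence it contains all renamings of the data set that Lemma 8 builds from this ladder with $D=n$ and $g=1$. □

**COROLLARY 2.** *Let $K=\ell=1$, let $n$ be even, and let $\delta\le1/(12n)$. Suppose that the output distribution of an $(\epsilon,\delta)$-private algorithm depends only on the item frequencies. Then, with probability at least $1/2$ in each case, it has error $1/2$ on some data set, and error $\lfloor\sqrt n\rfloor/n$ on some data set of ladder index 1. On both, Algorithm 1 is useful with $\gamma=O(\ln(n/(\delta\rho))/(\epsilon n))$.*

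PROOF. Apply Lemma 8, with $g=1$, to the path that adds one row at a time.

For $D=n/2$, move the column of the most frequent class to the other $n/2$ transactions. No frequency changes. That class is now at distance at least $n/2$ from all others, and $N\le n$. Take $j=\lceil\log n\rceil$. Either $4L_j\ge n/2$ and soundness is trivial, or Lemma 3 applies to the first item of the class.

For $D=\lfloor\sqrt n\rfloor$, give the classes pairwise disjoint columns of the same sizes as before. The ladder index is then 1, and Theorem 4 applies. □

## 5. GENERAL RANKING

Suppose that each record either supports or does not support each element of a finite list, and that elements are ranked by their support. Treating the elements as items and taking $\ell=1$ gives an instance of our problem. Theorems 2 and 4 therefore apply to frequent substrings, subsequences and subgraphs. Unlike the ranking algorithms of [3], ours requires the scores to be counts, since it uses the columns.

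Choosing a classifier is another example. Let the items be the members of a finite class of binary classifiers, and let each labeled example support the classifiers that label it correctly. Suppose that on the points of the sample, the class has no ladder longer than $k$, where $k\ge2$. In a ladder of the resulting data set, the examples of each label form a ladder of the class or of its complement. So the ladder index is at most $2k$.

Algorithm 1 thus returns a member of the class with excess empirical error $k^{O(\log k)}\ln(n/(\delta\rho))/(\epsilon n)$. Nothing is assumed about the labels, the size of the class, or its behavior outside the sample.

## 6. RELATED WORK

**Private top-$K$ selection.** The problem, the utility criterion and the idea of truncating frequencies come from [3]. Repeated use of the exponential mechanism gives error $O(\sqrt{K\log(1/\delta)}\,\ell\log m/(\epsilon n))$ at constant confidence, and Cohen et al. [9] sharpen the dependence on the confidence. For $\ell=1$ and $K\ll m$, Steinke and Ullman [23] show that constant error under $(1,1/(nm))$-privacy requires $n=\Omega(\sqrt K\log m)$. Practical FIM methods reduce the dimension [18] or truncate transactions [24].

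**Large and unknown universes.** The large margin mechanism of Chaudhuri, Hsu and Song [8] replaces the number of candidates by the number of near-maximizers. Durfee and Rogers [11] work with a bounded number of top candidates and may report fewer than $K$ of them. Our Step 3 follows the margin search of [8]. Step 2, the cutoff $\tau$ and the symbol $\bot$ follow [11]. Both methods read only frequencies, so the limitation in Corollary 2 applies to them. The top-$K$ guarantee of Dick, Joseph and Raman [10] depends on the length of the longest transaction. Our theorems need no bound on near-ties or on lengths.

**Private learning.** Ladders are the half graphs of model theory [17], and the ladder index is known in learning theory as the threshold dimension. A class is privately learnable exactly when this dimension, or equivalently its Littlestone dimension, is finite [2]. Lyu [19] and Moran and Yan [21] give strong quantitative bounds.

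Those learners rely on a public class whose dimension is small over the whole domain. Here, items viewed as functions of arbitrary transactions have Littlestone dimension $\lfloor\log m\rfloor$. Only the private data set is simple, and its structure must itself be protected. Afzali et al. [1] remove assumptions on the size of the class in private distribution learning, where the distance between candidates is public.

**Other ingredients.** Choosing representatives by a random order is familiar from min-wise hashing [5] and metric partitioning [7]. Lemma 8 extends the fingerprinting code of Boneh and Shaw [4] to general paths with unequal multiplicities. The link between such codes and approximate privacy is developed in [6]. Comparison with algorithms that know the input up to renaming is studied in query complexity [15]. To our knowledge, the use of the isolation radius and Theorems 2–6 are new.

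## 7. CONCLUSIONS

We have characterized when private frequent itemset mining can be made independent of the universe of items, answering the question of [3] for approximate differential privacy. A single algorithm is instance-optimal in the sense of Theorem 2. Its error is quasi-polynomial in the length of the longest ladder, and no algorithm achieves a polynomial dependence.

A factor $\log\log k$ separates the exponents in Theorems 3 and 5. We have not determined the best dependence on $K$ and $\ell$, or whether the competitor in Theorem 2 can be allowed the same $\delta$ as our algorithm. The constants have not been optimized, and we have not evaluated the algorithm experimentally.
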